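\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{fullpage}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\T{{\mathcal{T}}}
\def\d{{\textrm{d}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{Upper and Lower Bounds on the Number of Intrinsic Mode Functions\\ in Decompositions of Periodic Signals without Fake Oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Iterative Filtering is meant to split a signal into a few Intrinsic Mode Functions (IMFs) without creating oscillations that the signal does not contain. We study whether any method can do this, for periodic signals in continuous time with mean zero and frequencies at most $n$. By an IMF we mean a function with as many extrema as zero crossings.

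We prove that every such signal is a sum of $O(\sqrt n)$ IMFs with positive instantaneous frequency and no fake oscillations, and that for large $n$ some signals require at least $n^{1/13}/\log^2 n$ IMFs. If only $J$ components are allowed, the smallest total excess of extrema over zero crossings that can be guaranteed is $O(n/J)$. This order is sharp when $n$ is large in terms of $J$. The lower bounds apply to Iterative Filtering with any doubly convolved filters, any filter lengths and any stopping criterion.
\end{abstract}

\section{Introduction}\label{sec:Intro}

A non--stationary signal is easier to interpret once it is written as a short sum of simple oscillations. The Empirical Mode Decomposition (EMD) of Huang et al.\ \cite{huang1998} is built on this idea. Its simple oscillations, the Intrinsic Mode Functions (IMFs), must have as many extrema as zero crossings, up to one, and must have symmetric envelopes. The first condition excludes \emph{riding waves}, that is, minima above the axis and maxima below it. On noise, EMD behaves numerically like a dyadic filter bank \cite{flandrin2004}, and the number of IMFs is commonly expected to be logarithmic in the size of the signal.

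Iterative Filtering (IF) \cite{lin2009} replaces the envelopes of EMD with convolutions. Its inner loop was shown to converge in \cite{huang2009,cicone2016}. Cicone and Zhou \cite{cicone2021} then studied the whole decomposition. For a suitable choice of the filter lengths they showed that a band--limited signal yields finitely many significant components, and they observed that IF creates no fake oscillations. Cicone, Li and Zhou \cite{cicone2024} gave this last property a precise form: at each frequency, the moduli of the Fourier coefficients of the components add up to no more than that of the signal.

In these results the word IMF denotes whatever the inner loop returns. They leave open whether the three goals of the method can be met together: few components, components that really are IMFs, and no fake oscillations.

Any two of the goals are easy to meet. A dyadic filter bank has few components and no fake oscillations. The Fourier series consists of IMFs and has no fake oscillations, but it is long. If fake oscillations are allowed, two components without riding waves suffice: one can add and subtract a large tone, and Vatchev and Sharpley \cite{vatchev2008} give an intrinsic construction. The closest attempt at all three goals that we know of is the Fourier Decomposition Method \cite{singh2017}. It cuts the spectrum greedily into bands with nonnegative instantaneous frequency, and it comes with no guarantee of being shorter than the Fourier series.

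In this work we study the question for all methods at once. We consider periodic signals in continuous time, with mean zero and frequencies at most $n$, and only decompositions without fake oscillations. We prove the following.
\begin{enumerate}
\item Every signal is a sum of $O(\sqrt n)$ components with no riding waves and with positive instantaneous frequency. IF can produce such a decomposition if its filters are designed for the signal.
\item For large $n$, some signals require at least $n^{1/13}/\log^2 n$ components without riding waves, even if a remainder with half the $L^2$ norm of the signal may be discarded. So no method can guarantee a logarithmic number of IMFs.
\item Every signal has a decomposition into at most $J$ components with $O(n/J)$ riding waves in total. When $n$ is large in terms of $J$, there are signals for which $n/(400J)$ riding waves cannot be avoided.
\end{enumerate}
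To our knowledge, the first two statements are the first sublinear upper bound and the first polynomial lower bound for this problem. Their exponents do not match, and the exact exponent remains open.

Section \ref{sec:IF} reviews IF and states the problem. Section \ref{sec:Upper} constructs the decompositions. Sections \ref{sec:Lower} and \ref{sec:Riding} contain the two lower bounds.

\section{IF algorithm, fake oscillations and riding waves}\label{sec:IF}

We work with periodic signals, as the FFT implementation of \cite{cicone2021} does. IF leaves the mean of a signal in the trend, so we assume that the mean is zero. Let $\T_n$ be the space of signals
$$s(x)=\re\sum_{k=1}^n c_k e^{ikx},\qquad c_k\in\mathbb{C}.$$
The sum $\sum_k c_ke^{ikx}$ is the \emph{analytic signal} of $s$. The letter $C$ denotes absolute constants, which may change from line to line.

A \emph{filter} is a nonnegative, even, continuous function with compact support and integral one. It is \emph{doubly convolved} if it has the form $w=h*h$ for a filter $h$. In that case $\widehat w(k)=\int_\R w(x)e^{-ikx}\d x$ lies in $[0,1]$. Starting from $r_1=s$, the $j$--th step of the outer loop of IF selects such a filter $w_j$, applies $N_j$ times the map $f\mapsto f-w_j*f$, and removes the result $\varphi_j$ from the signal:
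\begin{equation}\label{eq:IF}
\widehat{\varphi}_j(k)=\left(1-\widehat{w}_j(k)\right)^{N_j}\widehat{r}_j(k),\qquad r_{j+1}=r_j-\varphi_j.
\end{equation}

The next definition is the absence of unwanted oscillations of \cite[Definition 4]{cicone2024}, under a shorter name.

\begin{definition}
A decomposition $s=\varphi_1+\dots+\varphi_J$ has no fake oscillations, or is \textbf{faithful}, if $\sum_j|\widehat\varphi_j(k)|\le|\widehat s(k)|$ for every $k\in\Z$.
\end{definition}

By the equality case of the triangle inequality, a decomposition is faithful if and only if
\begin{equation}\label{eq:mult}
\varphi_j(x)=\re\sum_{k=1}^n m_j(k)c_ke^{ikx},\qquad m_j(k)\ge0,\qquad \sum_{j=1}^J m_j(k)=1.
\end{equation}
The multipliers $m_j$ may depend on $s$ in any way. By \eqref{eq:IF}, the components of IF together with the last remainder form a faithful decomposition \cite[Theorem 2]{cicone2024}. This is true for every rule that selects $w_j$ and $N_j$, and also if the filter changes during an inner loop.

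\begin{definition}\label{def:IMF}
Let $\varphi\in\T_n$ be nonzero, with analytic signal $F$. A \textbf{riding wave} of $\varphi$ is a local minimum at which $\varphi\ge0$ or a local maximum at which $\varphi\le0$. We write $R(\varphi)$ for the number of riding waves in a period, and we set $R(0)=0$. We call $\varphi$
\begin{itemize}
\item a \textbf{weak IMF} if $R(\varphi)=0$;
\item a \textbf{mono--component} if $\im(F'\overline F)\ge0$ everywhere;
\item a \textbf{regular IMF} if, for some $K>0$, the function $H(x)=e^{-iKx}F(x)$ satisfies everywhere
\begin{equation}\label{eq:regular}
|H'|<\frac K8|H|,\qquad |H''|<\frac{K^2}8|H|.
\end{equation}
\end{itemize}
\end{definition}

Maxima and minima alternate. Hence the numbers of extrema and of sign changes in a period satisfy
\begin{equation}\label{eq:count}
N_{\rm ext}(\varphi)-N_{\rm zero}(\varphi)=2R(\varphi).
\end{equation}
So weak IMFs, a term from \cite{sharpley2006}, are the functions that satisfy the first condition of Huang et al. Mono--components \cite{qian2006} are the functions with nonnegative instantaneous frequency. Condition \eqref{eq:regular} is a slow modulation condition in the spirit of \cite{daubechies2011}, and it implies the other two.

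\begin{lemma}\label{lem:regular}
At a point where \eqref{eq:regular} holds, $\im(F'\overline F)>0$ and $\varphi$ has no riding wave.
\end{lemma}

\begin{proof}
Write locally $F=\rho e^{i\psi}$ with $\rho>0$. From $F'/F=iK+H'/H$ we get $|\rho'|<K\rho/8$ and $\psi'>7K/8$. If $\varphi'=\rho'\cos\psi-\rho\psi'\sin\psi$ vanishes, then $|\tan\psi|<1/7$, and so $|\cos\psi|>0.9$. From $F''/F=-K^2+2iKH'/H+H''/H$ we get $|\varphi''+K^2\rho\cos\psi|<3K^2\rho/8$. Thus $\varphi\varphi''<0$, which cannot happen at a riding wave.
\end{proof}

A regular IMF oscillates between the symmetric envelopes $\pm\rho$. We make no claim about envelopes defined by spline interpolation. Our lower bounds need only the first condition of Huang et al., so they hold for every version of the second.

\begin{problem}
How many components are needed to decompose every $s\in\T_n$ faithfully into IMFs? If only $J$ components are allowed, how many riding waves must remain?
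\end{problem}

\section{Construction of decompositions into few IMFs}\label{sec:Upper}

Riding waves appear in a narrow band signal where its complex envelope nearly vanishes. We split each band in two with a smooth random filter, which is unlikely to leave zeros of the envelope close to the real axis. The law of the filter does not depend on the signal.

\subsection{A random filter for one band}

Fix $K,B>0$ with $\varepsilon=B/K\le1/10$. Let $s$ be a signal with frequencies in $(K,K+B]$ and with at least two nonzero coefficients, so that $B>1$. Put $\kappa_k=(k-K)/B\in(0,1]$. Given independent standard real Gaussian variables $g_0,g_1,\dots$, define
\begin{equation}\label{eq:filter}
m(\kappa)=\frac12+\frac1{40}\sum_{r\ge0}g_r\left(\frac\kappa2\right)^r,\qquad \varphi(x)=\re\sum_k m(\kappa_k)c_ke^{ikx}.
\end{equation}
Since $\E\sum_r2^{-r}|g_r|\le2$, Markov's inequality gives
\begin{equation}\label{eq:range}
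\PP\left(0<m<1\textrm{ on }[0,1]\right)\ge9/10.
\end{equation}
The functions $m$ and $1-m$ have the same law. Hence so do $\varphi$ and $s-\varphi$.

We study the rescaled envelope
$$A(z)=40\sum_km(\kappa_k)c_ke^{i\kappa_kz},\qquad 40\,\varphi(x)=\re\left(e^{iKx}A(Bx)\right).$$
The function $A$ is entire, and $|A|$ has period $\Lambda=2\pi B$.

The real sequences $e_k=((\kappa_k/2)^r)_{r\ge0}$ are linearly independent. Let $V$ be their complex span, with the norm of $\ell^2$. On $V$ define
$$(Sv)_r=2v_{r+1},\qquad G(v)=20v_0+\sum_{r\ge0}g_rv_r.$$
Both maps are linear and commute with complex conjugation. Moreover $Se_k=\kappa_ke_k$ and $\|S\|\le2$. Therefore
\begin{equation}\label{eq:flow}
A(z)=G(v(z)),\qquad v(z)=\sum_kc_ke^{i\kappa_kz}e_k\neq0,\qquad v'(z)=iSv(z).
\end{equation}
This is the reason for the choice \eqref{eq:filter}: differentiation acts through an operator whose norm is bounded independently of the signal.

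For nonzero $v\in V$ and $\lambda>0$ we have
\begin{equation}\label{eq:gauss}
\left(\E|G(v)|^2\right)^{1/2}\le21\|v\|,\qquad \PP\left(|G(v)|\le\lambda\|v\|\right)\le2\lambda.
\end{equation}
The second bound holds because the real or the imaginary part of $G(v)$ is Gaussian with variance at least $\|v\|^2/2$. From \eqref{eq:gauss} it follows that
\begin{equation}\label{eq:log}
\E\log^2\left(|G(v)|/\|v\|\right)\le C.
\end{equation}
Taking $\lambda=\sqrt\delta$ and using Markov's inequality, we also get, for any random variable $Y\ge0$,
\begin{equation}\label{eq:compare}
\E Y\le\delta\|v\|\quad\Longrightarrow\quad\PP\left(|G(v)|\le Y\right)\le3\sqrt\delta.
\end{equation}

\subsection{Zeros of the envelope and riding waves}

As is customary for random analytic functions \cite{edelman1995}, we count zeros through $\E\log|A|$.

\begin{lemma}\label{lem:zeros}
Given $h>0$, let $N(h)$ be the number of zeros of $A$ with $0\le\re z<\Lambda$ and $|\im z|\le h$.

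Then $\E N(h)\le C\Lambda h$.
\end{lemma}

\begin{proof}
Put $U(x,y)=\E\log|A(x+iy)|$. We first show that $|\partial_y^2U(x,y)|\le C$ for almost every $x$ and all $y$.

Suppose that $\re v(x)$ and $\im v(x)$ are linearly dependent. Then all the numbers $c_ke^{i\kappa_kx}$ lie on one line through the origin. Since two of the $c_k$ are nonzero, this happens only for a discrete set of $x$. Fix $x$ outside this set.

Let $M(y):\R^2\to\ell^2$ have the columns $\re v(x+iy)$ and $\im v(x+iy)$. By \eqref{eq:flow}, $M(y)=e^{-yS}M(0)$, so $M(y)$ is injective. As a vector of $\R^2$, the value $A(x+iy)$ has a Gaussian density $p_y$. Its covariance is $\Gamma(y)=M(y)^TM(y)$, and its mean $b(y)$ is $20$ times the row of $M(y)$ with index $0$.

Fix $y_0$, and make a linear change of coordinates in $\R^2$, independent of $y$, such that $\Gamma(y_0)=I$. This multiplies $M$ on the right by a constant matrix and preserves the equation $M'=-SM$. Now $M(y_0)$ is an isometry, so the first two derivatives of $b$ and $\Gamma$ at $y_0$ are bounded by absolute constants. Differentiating the Gaussian density gives
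$$|\partial_y^2p_y(\zeta)|\le C\left(1+|\zeta-b(y)|^4\right)p_y(\zeta)\qquad\textrm{at }y=y_0.$$
Hence $\int(\partial_y^2p_y)^2/p_y\,\d\zeta\le C$ at $y_0$. This integral is invariant under the change of coordinates, so we may return to the original ones. Since $\int\partial_y^2p_y\,\d\zeta=0$, we have at $y=y_0$
$$\partial_y^2U=\int_{\R^2}\log\frac{|\zeta|}{\|v(x+iy_0)\|}\ \partial_y^2p_y(\zeta)\,\d\zeta.$$
The Cauchy--Schwarz inequality and \eqref{eq:log} bound this by $C$ in absolute value.

Almost surely, $e^{iKz/B}A(z)$ is a nonzero polynomial in $e^{iz/B}$. Let $y_j$ be the imaginary parts of the zeros of $A$ with $0\le\re z<\Lambda$. By Jensen's formula, $\int_0^\Lambda\log|A(x+iy)|\,\d x$ equals $\pi\sum_j|y-y_j|$ plus an affine function of $y$. Its second difference at $y=0$ with step $2h$ is
$$2\pi\sum_j(2h-|y_j|)_+\ge2\pi hN(h).$$
We take expectations, using \eqref{eq:log} to justify Fubini's theorem, and obtain $2\pi h\,\E N(h)\le C\Lambda h^2$.
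\end{proof}

To pass from the absence of zeros to \eqref{eq:regular} we use a deterministic fact.

\begin{lemma}\label{lem:hurwitz}
There is an absolute constant $\delta_0>0$ with the following property. If $H$ is holomorphic, has no zeros and satisfies $|H^{(4)}|\le\delta_0|H(0)|$ in the disc $|z|<31$, then $|H'|<|H|/8$ and $|H''|<|H|/8$ for $|z|\le1$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta_0\to0$. Normalize each so that the largest of its first four Taylor coefficients has modulus one. By Taylor's formula, a subsequence converges uniformly in the disc to a nonzero polynomial $P$ of degree at most three. By Hurwitz's theorem $P$ has no zeros in the disc. Hence $|P'/P|\le3/30$ and $|P''/P|\le6/30^2$ for $|z|\le1$. The conclusion therefore holds for the late terms of the subsequence, a contradiction.
\end{proof}

\begin{proposition}\label{pro:band}
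There is an absolute constant $C_0$ such that the function $\varphi$ in \eqref{eq:filter} satisfies
$$\PP\left(\varphi\textrm{ is not a regular IMF}\right)\le C_0\frac{B^2}K,\qquad \E R(\varphi)\le C_0\frac{B^2}K.$$
\end{proposition}

\begin{proof}
Cover $[0,\Lambda]$ with the closed intervals of length $\varepsilon$ centered at $u=0,\varepsilon,\dots,\lceil\Lambda/\varepsilon\rceil\varepsilon$. We call them cells. There are at most $2\Lambda/\varepsilon$ of them. On the cell centered at $u$ we use the variable $z\in I=[-1/2,1/2]$ given by $Bx=u+\varepsilon z$, so that $Kx=u/\varepsilon+z$.

Call the cell good if $H_u(z)=A(u+\varepsilon z)$ satisfies the hypotheses of Lemma \ref{lem:hurwitz}, and bad otherwise. Condition \eqref{eq:regular} holds throughout a good cell.

\emph{The number of bad cells.} The discs of radius $31\varepsilon$ around the centers lie in the region $-\Lambda\le\re z<2\Lambda$, and each point belongs to at most $63$ of them. By Lemma \ref{lem:zeros} and periodicity, the expected number of discs that contain a zero of $A$ is at most $C\Lambda\varepsilon$. Next, \eqref{eq:flow} and \eqref{eq:gauss} give
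$$\E\sup_{|z|<31}|H_u^{(4)}(z)|\le\varepsilon^4\sum_{r\ge0}\frac{(31\varepsilon)^r}{r!}\,\E|A^{(4+r)}(u)|\le C\varepsilon^4\|v(u)\|.$$
By \eqref{eq:compare}, the hypothesis on the fourth derivative fails in a given cell with probability at most $C\varepsilon^2$. So the expected number of bad cells is at most $C\Lambda\varepsilon$. Since $\Lambda\varepsilon=2\pi B^2/K$, the first assertion follows.

\emph{The number of critical points in a cell.} Let $Z_u$ be the number of critical points of $\varphi$ in the cell centered at $u$. Put $Q=\mathrm{Id}+\varepsilon S$. The derivative of $40\varphi$ with respect to $z$ is
$$f(z)=G\left(\re e^{izQ}\tilde v\right),\qquad \tilde v=ie^{iu/\varepsilon}Qv(u)\ne0.$$
Let $\mathcal Lg=g''+g$. On $I$ we have the factorization
$$\mathcal Lg=\frac1{\cos z}\left(\cos^2z\left(\frac g{\cos z}\right)'\right)'.$$
Suppose that a smooth real function $g$ has at least $l\ge2$ zeros in $I$. By Rolle's theorem, $\mathcal Lg$ has at least $l-2$. Linear interpolation at two zeros of $g$ gives $\sup_I|g|\le\frac12\sup_I|g''|$, and hence $\sup_I|g|\le\sup_I|\mathcal Lg|$. Iterating these two facts,
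\begin{equation}\label{eq:rolle}
Z_u\ge2r\quad\Longrightarrow\quad\sup_I|f|\le\sup_I|\mathcal L^rf|.
\end{equation}

Now $\mathcal L^rf=G(\re(\mathrm{Id}-Q^2)^re^{izQ}\tilde v)$ and $\|\mathrm{Id}-Q^2\|\le5\varepsilon$. Using \eqref{eq:gauss} and the bound $\sup_I|g|\le|g(0)|+\int_I|g'|$, we get
$$\E\sup_I|\mathcal L^rf|\le C(5\varepsilon)^r\|\tilde v\|,$$
with $C$ independent of $r$. On the other hand,
$$\|\re e^{i/2}\tilde v\|^2+\|\re e^{-i/2}\tilde v\|^2\ge2\sin^2(1/2)\|\tilde v\|^2,\qquad\|e^{\pm iQ/2}-e^{\pm i/2}\mathrm{Id}\|\le e^{\varepsilon}-1.$$
Since $\sin(1/2)-(e^{1/10}-1)>1/3$, there is a nonrandom endpoint $z_*$ of $I$ with $\|\re e^{iz_*Q}\tilde v\|\ge\|\tilde v\|/3$. Applying \eqref{eq:compare} to $f(z_*)$ and using \eqref{eq:rolle}, we find $\PP(Z_u\ge2r)\le C(5\varepsilon)^{r/2}$. As $5\varepsilon\le1/2$,
$$\E(Z_u-7)_+\le2\sum_{r\ge4}\PP(Z_u\ge2r)\le C\varepsilon^2.$$

By Lemma \ref{lem:regular}, riding waves occur only in bad cells. So $R(\varphi)$ is at most seven times the number of bad cells plus $\sum_u(Z_u-7)_+$. Both terms have expectation at most $C\Lambda\varepsilon$.
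\end{proof}

\subsection{Decomposition of an arbitrary signal}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that every nonzero $s\in\T_n$ has
\begin{enumerate}
\item[(a)] a faithful decomposition into at most $C\sqrt n$ regular IMFs;
\item[(b)] for every integer $J\ge1$, a faithful decomposition into at most $J$ components with $\sum_jR(\varphi_j)\le Cn/J$;
\item[(c)] for every $0<\varepsilon\le1/10$, a faithful decomposition into at most $C\varepsilon^{-1}\log(2n)$ components, each satisfying $N_{\rm ext}\le(1+C\varepsilon^2)N_{\rm zero}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the part of $s$ with frequencies in a band $(K,K+B]$, where $B/K\le1/10$. If it is zero we omit it. If it is a pure tone, it is already a regular IMF. Otherwise we split it with the multipliers $m$ and $1-m$. By \eqref{eq:range}, Proposition \ref{pro:band} and Markov's inequality, with probability at least $7/10$ the splitting is faithful and has at most $10C_0B^2/K$ riding waves. If $C_0B^2/K\le1/10$, then with probability at least $7/10$ it is faithful and both parts are regular IMFs.

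Given $\beta>0$, we use the low band $(0,441\beta]$ and the bands $(\beta j^2,\beta(j+1)^2]$ with $21\le j<\sqrt{n/\beta}$. Together they cover $(0,n]$. All of them except the low band satisfy
$$\frac BK=\frac{2j+1}{j^2}<\frac1{10},\qquad\frac{B^2}K=\beta\left(2+\frac1j\right)^2\le5\beta.$$

For (a), take $\beta=\beta_0:=\min\{1/500,\ 1/(50C_0)\}$. The low band contains no integer, and each of the other bands yields at most two regular IMFs.

For (b), take $\beta=9n/J^2$ and keep the low band as one component. Its degree is at most $441\beta$, so by \eqref{eq:count} it has at most $441\beta$ riding waves. There are at most $(J/3-20)_+$ other bands. Hence there are at most $J$ components, with at most $441\beta+50C_0\beta J/3\le Cn/J$ riding waves.

For (c), use instead the bands $(K,(1+\varepsilon)K]$ with $K=(1+\varepsilon)^j/2<n$, $j\ge0$. A component from such a band has at most $10C_0\varepsilon^2K$ riding waves. By the Sturm--Hurwitz theorem, see \cite{eremenko2004}, a nonzero trigonometric polynomial whose frequencies all exceed $K$ has at least $2K$ sign changes in a period. The claim follows from \eqref{eq:count}.
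\end{proof}

Algorithm \ref{algo} summarizes the construction for (a). Its inner loop needs at most $10/7$ trials per band on average, whatever the signal. Bands whose width is the square root of their frequency are familiar from wave atoms \cite{demanet2007}.

\begin{algorithm}
\caption{\textbf{Faithful decomposition into regular IMFs}}\label{algo}
\begin{algorithmic}
\FOR{each band $(\beta_0j^2,\beta_0(j+1)^2]$, $j\ge21$, in which $s$ has a nonzero part $s_j$}
\IF{$s_j$ is a pure tone}
\STATE output $s_j$
\ELSE
\REPEAT
\STATE draw $m$ and compute $\varphi$ from $s_j$ by \eqref{eq:filter}
\UNTIL{all $m(\kappa_k)\in[0,1]$, and both $\varphi$ and $s_j-\varphi$ satisfy \eqref{eq:regular} with $K=\beta_0j^2$}
\STATE output $\varphi$ and $s_j-\varphi$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:IF}
Given a nonzero $s\in\T_n$, there are $J\le C\sqrt n$ doubly convolved filters $w_j$ and iteration numbers $N_j$, depending on $s$, for which \eqref{eq:IF} produces $J$ regular IMFs and the remainder $r_{J+1}=0$.
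\end{corollary}

\begin{proof}
Take the multipliers $m_j$ of Theorem \ref{thm:upper}(a). Regular IMFs form an open subset of $\T_n$. So we may replace $m_j$ with $(1-\delta)m_j+\delta/J$, for a small $\delta>0$, and assume that all $m_j(k)$ are positive. It suffices to arrange that
$$\left(1-\widehat w_j(k)\right)^{N_j}=b_j(k):=\frac{m_j(k)}{m_j(k)+\dots+m_J(k)}\in(0,1],\qquad1\le k\le n.$$
Put $\eta_k=(1-b_j(k)^{1/N_j})^{1/2}$, with $N_j$ so large that $2\sum_k\eta_k\le1$, and define
$$h_j(x)=\frac1{2\pi}\left(1-\frac{|x|}{2\pi}\right)_+\left(1+2\sum_{k=1}^n\eta_k\cos kx\right).$$
The triangular factor has Fourier transform $1$ at the origin and $0$ at the other integers. Hence $h_j$ is a filter with $\widehat h_j(k)=\eta_k$, and we take $w_j=h_j*h_j$.
\end{proof}

These filters are longer than the period, and they are not dilations of one fixed shape. The corollary describes what the IF scheme can achieve when the filters are free. It makes no claim about the usual implementations.

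\section{Lower bound on the number of IMFs}\label{sec:Lower}

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$ there is a nonzero $s\in\T_n$ with the following property. Suppose that $s=\varphi_1+\dots+\varphi_J+r$ is faithful, that each $\varphi_j$ is a weak IMF or a mono--component, and that $\|r\|_{L^2}\le\frac12\|s\|_{L^2}$.

Then $J\ge n^{1/13}/\log^2n$.
\end{theorem}

The signal is a sum of $D$ pulse trains, each with its own carrier and repetition rate. Nonnegative multipliers cannot flatten the pulses. If a component contains much of two trains, there is a moment at which their pulses meet and nearly cancel while the other trains are small. The component then looks like a sum of two tones, and we can select their amplitude ratio so that a riding wave appears. The dependence of the extrema of two tones on this ratio was analyzed by Rilling and Flandrin \cite{rilling2008}.

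For a large integer $D$ put
$$t=\lceil D^2\log^3D\rceil,\qquad L=\lceil D^3\log^7D\rceil,\qquad L_2=D^2L,\qquad L_1=D^3L^2,\qquad q=D^3L^3.$$
Let $\mathcal P$ consist of the $t$ smallest primes greater than $D^2$. By the prime number theorem, $P:=\max\mathcal P\le D^2\log^5D$ for large $D$. For $\gamma=1,\dots,D$ and $p\in\mathcal P$ define
$$\Omega_\gamma=4(D+\gamma)+1\in[4D,9D],\qquad d_\gamma=L_1+\gamma L_2+\gamma^2,\qquad k_{\gamma p}=q\Omega_\gamma+pd_\gamma.$$
Since $pd_\gamma\le3PL_1<q$, the $Dt$ frequencies $k_{\gamma p}$ are distinct and at most $9Dq$.

\begin{proposition}\label{pro:collision}
Let $D$ be sufficiently large, and let $a_{\gamma p}\in[0,1]$ satisfy $M:=\sum_{\gamma,p}a_{\gamma p}\ge2t$.

Then $\varphi(x)=\sum_{\gamma,p}a_{\gamma p}\cos k_{\gamma p}x$ is neither a weak IMF nor a mono--component.
\end{proposition}

\begin{proof}
All asymptotic notation refers to $D\to\infty$ and is uniform in the coefficients. The analytic signal of $\varphi$ is
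$$F(x)=\sum_{\gamma=1}^De^{i\Omega_\gamma qx}f_\gamma(d_\gamma x),\qquad f_\gamma(u)=\sum_{p\in\mathcal P}a_{\gamma p}e^{ipu}.$$
Put $\mu_\gamma=f_\gamma(0)\le t$. We have $|f_\gamma'|\le P\mu_\gamma$.

\emph{Step 1: choice of two trains.} Choose $\alpha<\beta$ maximizing $X=(\beta-\alpha)\mu$, where $\mu=\min\{\mu_\alpha,\mu_\beta\}$. Among any $l\ge2$ indices, two differ by at least $l-1$. So the $l$--th largest of the $\mu_\gamma$ is at most $X/(l-1)$, and $M\le t+X(1+\log D)$. Setting $\eta=X/D$, we obtain
$$\mu\ge\eta\ge\frac M{3D\log D}.$$
Since $\sqrt M\ge D\log^{3/2}D$ and $P/L\le1/(D\log^2D)$, it follows that
\begin{equation}\label{eq:small}
\sqrt M=o(\eta),\qquad MP/L=o(\eta).
\end{equation}

\emph{Step 2: a riding wave for two tones.} For $\gamma\in\{\alpha,\beta\}$ put $A_\gamma=4D\mu/\Omega_\gamma\in[4\mu/9,\mu]$. We have $f_\gamma(0)\ge\mu$, while $\min|f_\gamma|\le\sqrt M=o(\mu)$ by Parseval's identity. So there is $u_\gamma$ with $|f_\gamma(u_\gamma)|=A_\gamma$. Since $\Omega_\alpha\ne\Omega_\beta$, we can choose $\theta$ and $\psi$ with
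$$e^{i\Omega_\alpha\theta}f_\alpha(u_\alpha)=A_\alpha e^{i\psi},\qquad e^{i\Omega_\beta\theta}f_\beta(u_\beta)=-A_\beta e^{i\psi}.$$
Adding $\pi/2$ to $\theta$ multiplies both left hand sides by $i$, because $\Omega_\gamma\equiv1\pmod4$. Hence we may assume $|\psi|\le\pi/4$. Define
$$\Phi(\tau)=e^{i\psi}\left(A_\alpha e^{i\Omega_\alpha\tau}-A_\beta e^{i\Omega_\beta\tau}\right),\qquad W=\re\Phi,\qquad|\tau|\le\tau_0:=\frac1{18D}.$$
A direct computation gives
$$W(0)=\frac{16DX\cos\psi}{\Omega_\alpha\Omega_\beta},\qquad W'(\tau)=8D\mu\cos\left(\psi+\frac{\Omega_\alpha+\Omega_\beta}2\tau\right)\sin\left(2(\beta-\alpha)\tau\right).$$
The cosine in $W'$ is at least $\cos(\pi/4+1/2)>1/4$. So $W'$ has the sign of $\tau$, and $|W'(\tau)|\ge2DX|\tau|$. Therefore
\begin{equation}\label{eq:dip}
W(\tau)\ge W(0)\ge\frac\eta8\quad\textrm{for }|\tau|\le\tau_0,\qquad W(\pm\tau_0)\ge W(0)+\frac\eta{324}.
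\end{equation}

\emph{Step 3: making the other trains small.} Let $Y_0$ be the affine function with $Y_0(\alpha)=u_\alpha$ and $Y_0(\beta)=u_\beta$. For $\omega\in[0,2\pi]$ put $Y_\omega(\gamma)=Y_0(\gamma)+\omega(\gamma-\alpha)(\gamma-\beta)$. Then
\begin{equation}\label{eq:frozen}
\sum_{\gamma=1}^De^{i\Omega_\gamma(\theta+\tau)}f_\gamma(Y_\omega(\gamma))=\Phi(\tau)+E_\omega(\tau),
\end{equation}
where
$$E_\omega(\tau)=\sum_{\gamma\ne\alpha,\beta}\ \sum_{p\in\mathcal P}a_{\gamma p}\,e^{i\Omega_\gamma(\theta+\tau)+ipY_0(\gamma)}\,e^{ip(\gamma-\alpha)(\gamma-\beta)\omega}.$$
The nonzero integer $p(\gamma-\alpha)(\gamma-\beta)$ determines $p$, which is its only prime factor greater than $D^2$. It then leaves at most two values of $\gamma$. By Parseval's identity, for each $\tau$ the means over $\omega$ of $|E_\omega(\tau)|^2$ and $|E_\omega'(\tau)|^2$ are at most $2M$ and $2(9D)^2M$. Hence the mean of
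$$|E_\omega(0)|+\int_{-\tau_0}^{\tau_0}|E_\omega'(\tau)|\,\d\tau+\frac{|E_\omega'(0)|}{9D}$$
is at most $3\sqrt{2M}$. By \eqref{eq:small} we can fix $\omega$ with
\begin{equation}\label{eq:noise}
\sup_{|\tau|\le\tau_0}|E_\omega(\tau)|=o(\eta),\qquad E_\omega'(0)=o(D\eta).
\end{equation}

\emph{Step 4: finding this configuration in the signal.} Write $Y_\omega(\gamma)=y_1+y_2\gamma+y_3\gamma^2$. The following congruences are modulo $2\pi$. Start from $x=y_3$. Move $x$ by at most $\pi/L_2$ so that $L_2x\equiv y_2$, then by at most $\pi/L_1$ so that $L_1x\equiv y_1$, and finally by at most $\pi/q$ so that $qx\equiv\theta$. Call the result $x_0$. For $x=x_0+\tau/q$ with $|\tau|\le\tau_0$ we have
$$qx\equiv\theta+\tau,\qquad L_1x\equiv y_1+O\left(\frac1L\right),\qquad L_2x\equiv y_2+O\left(\frac1{DL}\right),\qquad x=y_3+O\left(\frac1{D^2L}\right).$$
Thus $d_\gamma x\equiv Y_\omega(\gamma)+O(1/L)$ for every $\gamma$, and $F(x)$ differs from \eqref{eq:frozen} by $O(MP/L)$. Likewise $F'(x)/q$ differs from the derivative of \eqref{eq:frozen} by $O(DMP/L)$, since the terms containing $f_\gamma'$ carry the factor $d_\gamma/q\le3/L$. By \eqref{eq:small} and \eqref{eq:noise},
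\begin{equation}\label{eq:approx}
\sup_{|\tau|\le\tau_0}|F(x_0+\tau/q)-\Phi(\tau)|=o(\eta),\qquad F'(x_0)/q=\Phi'(0)+o(D\eta).
\end{equation}
Compare this with \eqref{eq:dip}. For large $D$, the function $\varphi$ is positive on the interval $|x-x_0|\le\tau_0/q$, and it is smaller at the center than at both ends. So it has a positive local minimum, and it is not a weak IMF.

\emph{Step 5: negative instantaneous frequency.} Repeat the choices of $u_\gamma$, $\theta$, $\omega$ and $x_0$ with the amplitudes $A_\gamma=\mu(4D/\Omega_\gamma)^{1/2}\in[2\mu/3,\mu]$. The proof of \eqref{eq:approx} is unchanged. By the mean value theorem,
$$A_\alpha-A_\beta\ge\eta/7,\qquad A_\beta\Omega_\beta-A_\alpha\Omega_\alpha\ge D\eta.$$
Therefore
$$F(x_0)=e^{i\psi}(A_\alpha-A_\beta)(1+o(1)),\qquad F'(x_0)=-iqe^{i\psi}(A_\beta\Omega_\beta-A_\alpha\Omega_\alpha)(1+o(1)).$$
Hence $\im(F'\overline F)<0$ at $x_0$, and $\varphi$ is not a mono--component.
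\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $D=\lceil4n^{1/13}/\log^2n\rceil$ and $s=\sum_{\gamma,p}\cos k_{\gamma p}x$. Since $9Dq=O(D^{13}\log^{21}D)=o(n)$, we have $s\in\T_n$ for large $n$.

The squares of the multipliers of $r$ at the $Dt$ frequencies of $s$ add up to at most $Dt/4$. By the Cauchy--Schwarz inequality, these multipliers add up to at most $Dt/2$. By Proposition \ref{pro:collision}, the multipliers of each $\varphi_j$ add up to less than $2t$. From \eqref{eq:mult} we get $Dt\le Dt/2+2tJ$, that is, $J\ge D/4$.
\end{proof}

In particular, suppose that IF reduces the norm of this signal by half in fewer than $n^{1/13}/\log^2n$ steps of the outer loop. Then one of its outputs is not an IMF. No choice of doubly convolved filters, lengths or stopping criteria can prevent this. The theorem also bounds from below the number of bands in the Fourier Decomposition Method in continuous time.

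\section{Lower bound on the number of riding waves}\label{sec:Riding}

We now show that the order $n/J$ in Theorem \ref{thm:upper}(b) is sharp for large $n$. The first lemma is a discrete form of Carlson's inequality. It says that a component which carries much of a flat spectrum has a large bandwidth.

\begin{lemma}\label{lem:carlson}
Given $a_1,\dots,a_T\in[0,1]$, not all zero, let $\bar p$ and $\sigma^2$ be the mean and the variance of the index $p$ under the weights $a_p^2/\|a\|_2^2$.

Then $\sum_pa_p\le7(1+\sigma)$.
\end{lemma}

\begin{proof}
Put $b=1+\sigma$. By Chebyshev's inequality, at least three quarters of the weight lies on the indices with $|p-\bar p|\le2\sigma$. There are at most $4b$ of them, so $\|a\|_2^2\le16b/3$. By the Cauchy--Schwarz inequality,
$$\Big(\sum_pa_p\Big)^2\le\sum_pa_p^2\left(b^2+(p-\bar p)^2\right)\sum_{p\in\Z}\frac1{b^2+(p-\bar p)^2}\le2b^2\cdot\frac{16b}3\cdot\frac{\pi+1}b<49b^2.$$
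\end{proof}

For Gaussian processes, the link between bandwidth and negative maxima goes back to Rice \cite{rice1945} and to Cartwright and Longuet-Higgins \cite{cartwright1956}. We need it in the following form.

\begin{lemma}\label{lem:rice}
Let $\nu$ be a probability measure on $(0,1]$, and let $X$ be a centered stationary Gaussian process with covariance $\E X(0)X(u)=\int\cos(\xi u)\,\d\nu(\xi)$. For $f\in C^2[0,1]$, let $\mathcal N(f)$ be the number of points of $(0,1)$ at which $f'=0$ and $ff''>0$.

Then $\E\mathcal N(X)\ge\Var(\nu)/(4\pi)$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ is not a point mass. Put $\lambda_r=\int\xi^r\d\nu$. The vector $(X,X',X'')$ at a fixed time is nondegenerate, $X'$ is independent of $(X,X'')$, and the correlation of $X$ and $X''$ is $-\lambda_2/\sqrt{\lambda_4}$. Rice's formula \cite{azais2009} gives
$$\E\mathcal N(X)=\frac{\E\left(|X''|\mathbf 1_{\{XX''>0\}}\right)}{\sqrt{2\pi\lambda_2}}=\frac{\sqrt{\lambda_4}-\lambda_2}{2\pi\sqrt{\lambda_2}}=\frac1{2\pi}\cdot\frac{\lambda_4-\lambda_2^2}{\sqrt{\lambda_2}\,(\sqrt{\lambda_4}+\lambda_2)}.$$
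Since $\xi\le1$, the denominator of the last fraction is at most $2\lambda_2$. Its numerator is
$$\int(\xi^2-\lambda_2)^2\d\nu\ge\lambda_2\int(\xi-\sqrt{\lambda_2})^2\d\nu\ge\lambda_2\Var(\nu).$$
\end{proof}

We cannot simply take Gaussian noise as the signal, because multipliers that depend on the signal may destroy its Gaussian law. We use instead a sparse sum of incommensurable tones, which looks Gaussian after any filtering that retains a fixed fraction of it.

\begin{theorem}\label{thm:riding}
There are signals $s_n\in\T_n$, with frequencies in $[n/2,n]$, with the following property. For every $J\ge1$ there is $n_0(J)$ such that, for $n\ge n_0(J)$, every faithful decomposition of $s_n$ into at most $J$ components satisfies
$$\sum_jR(\varphi_j)\ge\frac n{400J}.$$
\end{theorem}

\begin{proof}
For each $T\ge1$ choose numbers
$$\xi_{T,p}\in\left(\frac12+\frac{p-1}{2T},\ \frac12+\frac p{2T}\right),\qquad p=1,\dots,T,$$
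that are linearly independent over the rationals, and put $k_p=\lfloor n\xi_{T,p}\rfloor$. There is $n_T$ such that, for $n\ge n_T$, each $k_p/n$ lies in the same interval as $\xi_{T,p}$ and
\begin{equation}\label{eq:norel}
\sum_pl_pk_p\ne0\qquad\textrm{for all }l\in\Z^T\textrm{ with }0<\sum_p|l_p|\le T.
\end{equation}
Take $n_T$ strictly increasing, and let $T=T(n)$ be the largest index with $n_T\le n$. Then $T(n)\to\infty$. Define $s_n=\sum_{p=1}^T\cos k_px$, and $s_n=\cos nx$ if $n<n_1$.

Suppose that the assertion fails for some $J$ and infinitely many $n$. Adding zero components if necessary, write the corresponding decompositions as $\varphi_j=\sum_pa_{jp}\cos k_px$, $j=1,\dots,J$. We omit the dependence on $n$. Along a subsequence, $T^{-1}\sum_pa_{jp}\to\mu_j$ with $\sum_j\mu_j=1$. We may also assume that, whenever $\mu_j>0$, the probability measures $\|a_j\|_2^{-2}\sum_pa_{jp}^2\delta_{k_p/n}$ converge weakly to a measure $\nu_j$ on $[1/2,1]$.

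Fix $j$ with $\mu_j>0$. Since $k_p/n=1/2+p/(2T)+O(1/T)$, Lemma \ref{lem:carlson} gives
\begin{equation}\label{eq:var}
\Var(\nu_j)\ge(\mu_j/14)^2.
\end{equation}
Moreover $\|a_j\|_2^2\ge T^{-1}(\sum_pa_{jp})^2\to\infty$.

Let $x,\theta_1,\dots,\theta_T$ be independent and uniform in $[0,2\pi]$. For $u\in[0,1]$ define
$$X_n(u)=\frac{\sqrt2}{\|a_j\|_2}\,\varphi_j\left(x+\frac un\right),\qquad\widetilde X_n(u)=\frac{\sqrt2}{\|a_j\|_2}\sum_pa_{jp}\cos\left(\theta_p+\frac{k_pu}n\right).$$
The terms of $\widetilde X_n$ are independent, centered and uniformly small. By the central limit theorem, its finite dimensional distributions converge to those of the process $X$ of Lemma \ref{lem:rice} with $\nu=\nu_j$. All joint moments converge as well, because Hoeffding's inequality bounds the tails uniformly in $n$. By \eqref{eq:norel}, $X_n$ and $\widetilde X_n$ have the same joint moments up to order $T$. By the method of moments, the finite dimensional distributions of $X_n$ also converge to those of $X$.

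We have $\E\int_0^1|X_n^{(r)}|^2\d u\le1$ for $0\le r\le3$, and $H^3(0,1)$ embeds compactly in $C^2[0,1]$. Hence $X_n$ converges to $X$ in law in $C^2[0,1]$.

The points counted by $\mathcal N$ are nondegenerate critical points with nonzero value, so they persist under small $C^2$ perturbations. Thus $\mathcal N$ is lower semicontinuous, and $\liminf\E\mathcal N(X_n)\ge\E\mathcal N(X)$. Averaging over $x$ gives $\E\mathcal N(X_n)\le R(\varphi_j)/(2\pi n)$. By Lemma \ref{lem:rice} and \eqref{eq:var},
$$\liminf\frac{R(\varphi_j)}n\ge\frac{\Var(\nu_j)}2\ge\frac{\mu_j^2}{392}.$$
Since $\sum_j\mu_j^2\ge1/J$, we obtain $\liminf n^{-1}\sum_jR(\varphi_j)\ge1/(392J)$, a contradiction.
\end{proof}

Combining this with Theorem \ref{thm:upper}(b) we obtain the trade--off between components and riding waves.

\begin{corollary}\label{cor:law}
Given $J\ge1$ and $n\ge n_0(J)$, we have
$$\frac n{400J}\le\max_{s\in\T_n}\ \min\ \sum_jR(\varphi_j)\le\frac{Cn}J,$$
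where the minimum is over all faithful decompositions of $s$ into at most $J$ components, and $C$ is an absolute constant.
\end{corollary}

In Theorem \ref{thm:riding} some component has at least $n/(400J^2)$ riding waves, and it has at most $2n$ zeros. So it satisfies $N_{\rm ext}/N_{\rm zero}\ge1+1/(400J^2)$. For these signals, which occupy one octave, the accuracy $\varepsilon^2$ of Theorem \ref{thm:upper}(c) therefore requires a number of components of order at least $1/\varepsilon$.

When the multipliers do not depend on the signal, the condition $n\ge n_0(J)$ can be made explicit.

\begin{proposition}\label{pro:noise}
Let $c_1,\dots,c_n$ be independent standard complex Gaussian variables. Let the multipliers in \eqref{eq:mult} be independent of them, with $J\le n/14$.

Then $\sum_j\E R(\varphi_j)\ge n/(392J)$.
\end{proposition}

\begin{proof}
Condition on the multipliers and discard those that vanish identically. Let $\sigma_j$ be the quantity of Lemma \ref{lem:carlson} for $m_j$. Lemma \ref{lem:rice}, applied to a multiple of $u\mapsto\varphi_j(u/n)$, and stationarity give $\E R(\varphi_j)\ge\sigma_j^2/(2n)$. Lemma \ref{lem:carlson} gives $\sum_j\sigma_j\ge n/7-J\ge n/14$. Hence $\sum_j\sigma_j^2\ge n^2/(196J)$.
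\end{proof}

So a filter bank drawn independently of the signal needs at least $\sqrt n/20$ channels to have on average at most one riding wave per channel on white noise. In this restricted sense the order $\sqrt n$ in Section \ref{sec:Upper} is optimal.

\section{Conclusions and Outlook}\label{sec:Conclusions}

For periodic signals with frequencies at most $n$, no method can guarantee at once a polylogarithmic number of components, the IMF property and the absence of fake oscillations. The last two can always be had with $O(\sqrt n)$ components. With $J$ components and $n$ large in terms of $J$, the worst case number of riding waves has exactly the order $n/J$. A logarithmic number of components is enough if a small fixed proportion of riding waves is tolerated, and Theorem \ref{thm:upper}(c) gives a benchmark of this kind for IF.

We have not determined the exact growth of the number of IMFs needed, which lies between $n^{1/13}/\log^2n$ and $C\sqrt n$. The upper bound would be sharp if the lower bound in Corollary \ref{cor:law} held for all $J$ up to a small multiple of $\sqrt n$. Our proof gives no explicit value of $n_0(J)$.

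It is also open whether Corollary \ref{cor:IF} holds with dilations of a single filter, and how many components are needed if they must depend continuously on the signal. Finally, we counted extrema in continuous time and assumed periodicity. Sampled signals and other boundary conditions remain to be studied.

\begin{thebibliography}{99}

\bibitem{azais2009}
J.-M.~Aza\"is and M.~Wschebor.
\newblock {\em Level Sets and Extrema of Random Processes and Fields}.
\newblock Wiley, 2009.

\bibitem{cartwright1956}
D.~E. Cartwright and M.~S. Longuet-Higgins.
\newblock The statistical distribution of the maxima of a random function.
\newblock {\em Proc. R. Soc. Lond. A}, 237:212--232, 1956.

\bibitem{cicone2024}
A.~Cicone, W.~S. Li, and H.~Zhou.
\newblock New theoretical insights in the decomposition and time-frequency representation of nonstationary signals: the IMFogram algorithm.
\newblock arXiv:2205.15702, 2022.

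\bibitem{cicone2016}
A.~Cicone, J.~Liu, and H.~Zhou.
\newblock Adaptive local iterative filtering for signal decomposition and instantaneous frequency analysis.
\newblock {\em Appl. Comput. Harmon. Anal.}, 41(2):384--411, 2016.

\bibitem{cicone2021}
A.~Cicone and H.~Zhou.
\newblock Numerical analysis for iterative filtering with new efficient implementations based on FFT.
\newblock {\em Numer. Math.}, 147:1--28, 2021. arXiv:1802.01359.

\bibitem{daubechies2011}
I.~Daubechies, J.~Lu, and H.-T. Wu.
\newblock Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool.
\newblock {\em Appl. Comput. Harmon. Anal.}, 30(2):243--261, 2011.

\bibitem{demanet2007}
L.~Demanet and L.~Ying.
\newblock Wave atoms and sparsity of oscillatory patterns.
\newblock {\em Appl. Comput. Harmon. Anal.}, 23(3):368--387, 2007.

\bibitem{edelman1995}
A.~Edelman and E.~Kostlan.
\newblock How many zeros of a random polynomial are real?
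\newblock {\em Bull. Amer. Math. Soc.}, 32(1):1--37, 1995.

\bibitem{eremenko2004}
A.~Eremenko and D.~Novikov.
\newblock Oscillation of Fourier integrals with a spectral gap.
\newblock {\em J. Math. Pures Appl.}, 83(3):313--365, 2004.

\bibitem{flandrin2004}
P.~Flandrin, G.~Rilling, and P.~Gon\c{c}alv\`es.
\newblock Empirical mode decomposition as a filter bank.
\newblock {\em IEEE Signal Process. Lett.}, 11(2):112--114, 2004.

\bibitem{huang2009}
C.~Huang, L.~Yang, and Y.~Wang.
\newblock Convergence of a convolution-filtering-based algorithm for empirical mode decomposition.
\newblock {\em Adv. Adapt. Data Anal.}, 1(4):561--571, 2009.

\bibitem{huang1998}
N.~E. Huang, Z.~Shen, S.~R. Long, M.~C. Wu, H.~H. Shih, Q.~Zheng, N.~C. Yen, C.~C. Tung, and H.~H. Liu.
\newblock The empirical mode decomposition and the Hilbert spectrum for nonlinear and non-stationary time series analysis.
\newblock {\em Proc. R. Soc. Lond. A}, 454:903--995, 1998.

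\bibitem{lin2009}
L.~Lin, Y.~Wang, and H.~Zhou.
\newblock Iterative filtering as an alternative algorithm for empirical mode decomposition.
\newblock {\em Adv. Adapt. Data Anal.}, 1(4):543--560, 2009.

\bibitem{qian2006}
T.~Qian.
\newblock Mono-components for decomposition of signals.
\newblock {\em Math. Methods Appl. Sci.}, 29(10):1187--1198, 2006.

\bibitem{rice1945}
S.~O. Rice.
\newblock Mathematical analysis of random noise.
\newblock {\em Bell System Tech. J.}, 24:46--156, 1945.

\bibitem{rilling2008}
G.~Rilling and P.~Flandrin.
\newblock One or two frequencies? The empirical mode decomposition answers.
\newblock {\em IEEE Trans. Signal Process.}, 56(1):85--95, 2008.

\bibitem{sharpley2006}
R.~C. Sharpley and V.~Vatchev.
\newblock Analysis of the intrinsic mode functions.
\newblock {\em Constr. Approx.}, 24:17--47, 2006.

\bibitem{singh2017}
P.~Singh, S.~D. Joshi, R.~K. Patney, and K.~Saha.
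\newblock The Fourier decomposition method for nonlinear and non-stationary time series analysis.
\newblock {\em Proc. R. Soc. A}, 473:20160871, 2017. arXiv:1503.06675.

\bibitem{vatchev2008}
V.~Vatchev and R.~Sharpley.
\newblock Decomposition of functions into pairs of intrinsic mode functions.
\newblock {\em Proc. R. Soc. A}, 464:2265--2280, 2008.

\end{thebibliography}
\end{document}
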